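# The Proximal Dimension Governs Super Robustness of Irreducible Transformation Groups with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which transformation groups can be estimated reliably when only a fraction $\alpha$ of the observations is good and the rest are arbitrary. The good observations have standard Gaussian inputs in $\mathbb R^d$, and most of them have output error at most $\varepsilon$. The estimator returns a list. Let $G$ be a closed connected matrix group that is stable under transposition, and let $r$ be the least multiplicity of a singular value of an element of $G$. For irreducible $G$, this is the proximal dimension. We prove four results, in which $c$ and $C$ are absolute constants. (1) Error $C\alpha^{-C/r}\varepsilon$ is attainable with a list whose length depends only on $\alpha$. (2) If $G$ is irreducible, an error between $\varepsilon$ and $c\alpha^{-1/r}\varepsilon$ requires a list whose length tends to infinity with $d/r$. (3) A class of products of such irreducible groups admits error $O(\varepsilon)$ with dimension-free lists at every $\alpha$ if and only if its factors of bounded $r$ have bounded dimension. (4) For an arbitrary family of affine maps, approximate shears are the only cause of long lists. The results are information-theoretic, and no running time is claimed.

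## 1. Parameter Estimation Problem

A system maps an input $x\in\mathbb R^d$ to an output

$$y=T(x)=Ax+b,$$

where $T$ belongs to a known family $\mathcal T$. We want to estimate $T$ from input and output pairs, most of which are noise observations.

Gao [1] called reliable estimation in this situation *super robustness*, and asked what share of good observations it needs. For general transformation groups, his results concern one fixed experiment whose good observations are exact and outnumber those fitted by any other transformation. They leave open how the answer depends on the group when the good observations are inexact and the others are arbitrary. That is the subject of this paper. Arbitrary noise observations can imitate other transformations, so the estimator must be allowed to return a list [2].

For a matrix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{op}$ is the operator norm. With $\gamma=N(0,I_d)$, the norm of an affine map is given by

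$$\|T\|^2=E_\gamma|T(x)|^2=\|A\|^2+|b|^2 .$$

The orthogonal projection on a subspace $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Throughout, $0<\alpha\le1$, $\varepsilon>0$ and

$$\ell=\ln(16/\alpha).$$

We need five concepts.

**Experiment** A probability measure $D$ on pairs $(x,y)$. A finite data set is identified with its empirical measure.

**Supported transformation** $T$ is $(\alpha,\varepsilon)$-supported by $D$ if there is a probability measure $P_T$ with $\alpha P_T\le D$ such that

$$P_T(|y-T(x)|\le\varepsilon)\ge 9/10 \tag{1}$$

and, for every affine map $F$ and every $t\ge0$,

$$\big|P_T(|F(x)|\le t)-\gamma(|F(x)|\le t)\big|\le\alpha/16. \tag{2}$$

The error $y-T(x)$ may depend on $x$.

**List size** $L_{\mathcal T}(\alpha,K)$ is the supremum, over $D$ and $\varepsilon$, of the number of $(\alpha,\varepsilon)$-supported members of $\mathcal T$ that are pairwise more than $K\varepsilon$ apart. For a matrix group $G$, we write $L_G$ when $\mathcal T=\{Ax+b: A\in G,\ b\in\mathbb R^d\}$.

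**Super robust class** A class of groups for which there is one $K$ such that $\sup_G L_G(\alpha,K)<\infty$ for every $\alpha$. This is our quantitative list version of Gao's notion.

**Multiplicity** Call $G\subset GL_d(\mathbb R)$ *admissible* if it is a closed connected subgroup that is stable under transposition. Its multiplicity $r(G)$ is the least multiplicity of a singular value of an element of $G$.

The list size has a direct meaning for estimation. Suppose that $n\ge\alpha N$ of $N$ observations have independent standard Gaussian inputs, and that nine tenths of these have error at most $\varepsilon$. The sets $\{|F(x)|\le t\}$ have VC dimension $O(d^2)$. So for $n\ge Cd^2/\alpha^2$, the true transformation is supported with probability at least $0.99$, however the other observations are chosen. Given $\alpha$ and $\varepsilon$, return a maximal set of supported maps that are pairwise more than $K\varepsilon$ apart. This list has at most $L_{\mathcal T}(\alpha,K)$ members, and one of them is within $K\varepsilon$ of the truth. Section 2.1 shows that our lower bounds apply to every estimator.

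The identity component of any reductive real algebraic group is admissible in suitable coordinates [3]. Our model assumes that the inputs are isotropic, and the errors are measured, in such coordinates. Table 1 lists some irreducible examples.

| Group | Acting on | $r$ |
|---|---|---|
| rotations, with or without uniform scaling | $\mathbb R^d$ | $d$ |
| $SL_d(\mathbb R)$, symplectic group, Lorentz group ($d\ge3$) | $\mathbb R^d$ | $1$ |
| $SL_s(\mathbb C)$, $SL_s(\mathbb H)$, $s\ge2$ | $\mathbb C^s$, $\mathbb H^s$ | $2$, $4$ |
| $Z\mapsto AZQ^T$, $A\in SL_s(\mathbb R)$, $Q\in SO(m)$ | $s\times m$ matrices | $m$ |
| Lorentz group $SO_0(1,s)$, $s\ge4$ | 2-forms | $s-1$ |

**Table 1.** The multiplicity of some irreducible groups.

Our main results are Theorems 4 to 6. For irreducible admissible groups with multiplicity $r$ and growing dimension, they place the smallest $K\ge1$ that allows dimension-free lists between $c\alpha^{-1/r}$ and $C\alpha^{-C/r}$.

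The closest earlier result is due to Diakonikolas, Kane, Pensia, Pittas and Stewart [4]. For scalar regression with Gaussian noise of level $\sigma$, they show that the best error with lists of length $\mathrm{poly}(1/\alpha)$ is $\sigma/\alpha$ up to logarithmic factors. This corresponds to $r=1$. Algorithms for that problem appear in [5, 6], and Carlone [7] adapts them to geometric estimation. The subspace and covariance estimators of [8, 9] have dimension-free Frobenius error that is polynomial in $1/\alpha$. Rotations are treated in [10] when the good observations dominate, and in [11] by comparing Gram matrices. We know of no earlier result that determines the attainable error from an invariant of the group.

## 2. Super Robustness on General Transformation Families

In this section $\mathcal T$ is any family of affine maps.

**Shear** A $(k,M,K)$-shear is a finite subset of $\mathcal T$ with the following property. For some $\varepsilon>0$, some affine map $T_0$ and some subspace $U$ of dimension at most $k$, its members are pairwise more than $K\varepsilon$ apart and satisfy

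$$\|T-T_0\|\le M\varepsilon,\qquad \|\Pi_U^\perp(T-T_0)\|\le\varepsilon .$$

Thus the members differ essentially in only $k$ output directions. Let $\mathrm{Sh}_{\mathcal T}(k,M,K)$ be the supremum of the sizes of such sets.

### 2.1 Shears Force Long Lists

Take a $(k,M,10K)$-shear with $M\ge1$. The ball of radius $7M\varepsilon$ in $U$ has a $7\varepsilon$-net with at most $(3M)^k$ points. Define $D$ by $x\sim\gamma$ and $y=T_0(x)+z$, where $z$ is an independent uniform point of the net.

For a member $T$ of the shear, define $P_T$ in the same way, but let $z$ be a net point nearest to $\Pi_U(T-T_0)(x)$. Then $(3M)^{-k}P_T\le D$. By Markov's inequality, with probability at least $47/49$ we have both

$$|\Pi_U(T-T_0)(x)|\le7M\varepsilon\quad\text{and}\quad|\Pi_U^\perp(T-T_0)(x)|\le7\varepsilon .$$

In that event $|y-T(x)|\le10\varepsilon$. This proves:

**Theorem 1:** If $M\ge1$ and $\alpha\le(3M)^{-k}$, then $L_{\mathcal T}(\alpha,K)\ge \mathrm{Sh}_{\mathcal T}(k,M,10K)$.

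The inputs in this construction are exactly Gaussian. A sample of any size from $D$ is a contaminated sample for every member of the shear at once. Suppose that an estimator, with probability at least $1/2$, lists a map whose error is at most $K/2$ times the noise level. Each listed map serves at most one member, so the expected length of the list is at least half the size of the shear.

### 2.2 Long Lists Contain Shears

Let $\mathcal S$ be a finite nonempty set of maps that are $(\alpha,\varepsilon)$-supported by $D$.

**Step 1: a common center.** We begin with a standard overlap count, as in [4, Section 2.1]. Let $f_T\le1$ be the density, with respect to $D$, of $\alpha P_T$ restricted to the event in (1). Then $\int f_T\,dD\ge0.9\alpha$. Choose a maximal set of centers in $\mathcal S$ such that $\int\min(f_T,f_{T'})\,dD\le\alpha^2/8$ for any two of them. If there were $\lceil2/\alpha\rceil$ centers, then

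$$1\ge\int\max_T f_T\,dD\ge\sum_T\int f_T\,dD-\sum_{\{T,T'\}}\int\min(f_T,f_{T'})\,dD\ge1.8-\frac38,$$

which is false. Hence some center $T_0$ has overlap greater than $\alpha^2/8$ with at least $\alpha|\mathcal S|/2$ members $T$. For such a member, write

$$F(x)=T(x)-T_0(x)=\Delta x+b .$$

Where both densities are positive, $|F(x)|\le2\varepsilon$. So $P_T(|F(x)|\le2\varepsilon)\ge\alpha/8$, and (2) gives

$$\gamma(|F(x)|\le2\varepsilon)\ge e^{-\ell}. \tag{3}$$

**Step 2: few large singular values.** For $t>0$, (3) and Gaussian integration give

$$e^{-\ell-2t\varepsilon^2}\le E_\gamma e^{-t|F(x)|^2/2}\le\det(I+t\Delta^T\Delta)^{-1/2}.$$

Taking $t=\kappa/\varepsilon^2$, we obtain

$$\ln\det(I+\kappa\Delta^T\Delta/\varepsilon^2)\le2\ell+4\kappa\qquad\text{for every }\kappa>0. \tag{4}$$

Let $s_i$ be the singular values of $\Delta$. Put $u_i=\kappa s_i^2/\varepsilon^2$ and $\theta=4+2\ell/\kappa$, so that $\sum\ln(1+u_i)\le\kappa\theta$. Fewer than $\kappa$ terms of this sum exceed $\theta$. Each other term satisfies $u_i\le(e^\theta/\theta)\ln(1+u_i)$, so those $u_i$ sum to at most $\kappa e^\theta$. Truncating the singular value decomposition therefore gives

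$$\Delta=\Delta_1+\Delta_2,\qquad \operatorname{rank}\Delta_1<\kappa,\quad\|\Delta_1\|\le\|\Delta\|,\quad\|\Delta_2\|\le e^{2+\ell/\kappa}\varepsilon. \tag{5}$$

With $\kappa=1$, this says $\|\Delta\|\le e^{2+\ell}\varepsilon$. By (3) and Markov's inequality, some $x$ has $|F(x)|\le2\varepsilon$ and $|\Delta x|\le e^{\ell/2}\|\Delta\|$. This bounds $|b|$, and we get $\|F\|\le3e^{2+3\ell/2}\varepsilon\le e^{3\ell}\varepsilon$.

**Step 3: a common output subspace.** Use (5) with $\kappa=\ell$, and let $E$ be the row space of $\Delta_1$. By (1), (2) and Markov's inequality, the event

$$|y-T(x)|\le\varepsilon,\qquad|\Delta_2x|\le4e^3\varepsilon$$

has $P_T$-probability at least $3/4$. Let $P'$ be $P_T$ conditioned on this event, and put $\xi(x)=(\Pi_Ex,1)\in E\oplus\mathbb R$.

Every unit vector $w=(u,s)\in E\oplus\mathbb R$ satisfies $\gamma(|\langle w,\xi\rangle|\le0.1)\le1/3$. This follows from the Gaussian density bound if $|u|\ge1/4$, and from Chebyshev's inequality otherwise. By (2), $P'(|\langle w,\xi\rangle|>0.1)\ge0.47$.

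These events have VC dimension $O(\ell)$. Draw $J=\lceil C\ell\rceil$ independent points $(x_i,y_i)$ from $P'$. With probability at least $1/2$, each of the events contains at least $J/4$ of the points. In that case

$$\sum_{i=1}^J\xi(x_i)\xi(x_i)^T\succeq\frac J{400}I. \tag{6}$$

Let $U$ be the span of the residuals

$$y_i-T_0(x_i)=(\Delta_1x_i+b)+\Delta_2x_i+(y_i-T(x_i)).$$

Then $|\Pi_U^\perp(\Delta_1x_i+b)|\le(1+4e^3)\varepsilon$ for every $i$. Summing the squares and using (6), we find

$$\|\Pi_U^\perp F\|\le C_0\varepsilon,\qquad C_0=20(1+4e^3)+e^3 .$$

The subspace $U$ is computed from the points and $T_0$ alone. Since $D\ge(3\alpha/4)P'$, a draw of $J$ points from $D$ succeeds for any given $T$ with probability at least $\frac12(3\alpha/4)^J$. Some draw therefore succeeds for at least that fraction of the maps from Step 1. We have proved:

**Theorem 2:** Let $\mathcal S$ be a finite nonempty set of affine maps that are $(\alpha,\varepsilon)$-supported by one experiment. There are $T_0\in\mathcal S$ and a subspace $U$ of dimension at most $J=\lceil C\ell\rceil$ such that at least $e^{-C\ell^2}|\mathcal S|$ members $T$ have the following properties:

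$$\|T-T_0\|\le e^{3\ell}\varepsilon,\qquad\|\Pi_U^\perp(T-T_0)\|\le C_0\varepsilon,$$

and the linear part $\Delta$ of $T-T_0$ satisfies (4) and (5). In particular,

$$L_{\mathcal T}(\alpha,C_0K)\le e^{C\ell^2}\,\mathrm{Sh}_{\mathcal T}(J,e^{3\ell},K).$$

Theorems 1 and 2 reduce the estimation problem to a geometric question: which families contain large shears?

## 3. Singular Values in a Transformation Group

From now on $G$ is admissible and $r=r(G)$.

### 3.1 Weights

We use the following standard facts [12, Chapters VI and VII].

Let $\mathfrak g$ be the Lie algebra of $G$, and let $\mathfrak p$ consist of its symmetric elements. Let $\mathfrak a$ be a maximal commuting subspace of $\mathfrak p$, and let $O_G=G\cap O(d)$. Both polar factors of an element of $G$ belong to $G$, and the positive definite elements of $G$ form $\exp\mathfrak p$. Every element of $\mathfrak p$ is conjugate under $O_G$ to an element of $\mathfrak a$. Hence $G=O_G\exp(\mathfrak a)\,O_G$.

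Identify $\mathfrak a$ with its dual by the trace inner product $(\cdot,\cdot)$. Diagonalizing $\mathfrak a$ gives orthogonal decompositions into weight spaces and restricted root spaces:

$$\mathbb R^d=\bigoplus_\mu V_\mu,\qquad\mathfrak g=\mathfrak g_0\oplus\bigoplus_\beta\mathfrak g_\beta .$$

They satisfy $\mathfrak g_\beta V_\mu\subset V_{\mu+\beta}$, $\mathfrak g_\beta^T=\mathfrak g_{-\beta}$ and $\mathfrak g_0\cap\mathfrak p=\mathfrak a$. The Weyl group is induced by elements of $O_G$. It permutes the weight spaces and acts transitively on the chambers. Each choice of positive roots gives an Iwasawa decomposition $G=O_G\exp(\mathfrak a)\exp\big(\bigoplus_{\beta>0}\mathfrak g_\beta\big)$.

Write $\Pi_\mu$ for the projection on $V_\mu$. A generic element of $\mathfrak a$ separates the weights, so

$$r=\min_\mu\dim V_\mu .$$

For $X\in\mathfrak g_\beta$ we have $[X,X^T]=\|X\|^2\beta$. Therefore

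$$|X^Tv|^2-|Xv|^2=\|X\|^2(\mu,\beta)|v|^2\qquad(v\in V_\mu). \tag{7}$$

Call $X$ *normalized* if $\|X\|^2=2/(\beta,\beta)$. Then $X$, $X^T$ and $[X,X^T]$ form a standard basis of $\mathfrak{sl}_2$. Any subspace invariant under them is an orthogonal sum of irreducible modules. In the module with highest weight $N$, a unit vector $v$ of weight $m$ satisfies

$$|Xv|^2=(N-m)(N+m+2)/4. \tag{8}$$

### 3.2 Stretching Cannot Be Confined to a Few Directions

Call a matrix $Z$ *flat* if $\|Z\|_{op}^2\le\|Z\|^2/r$. We first show that $Xg$ is flat for all $X\in\mathfrak p$ and $g\in G$.

Since $O_G$ normalizes $\mathfrak p$, we may assume $g\in\exp\mathfrak a$. Write $X=X_0+\sum X_\beta$, where $X_0\in\mathfrak a$. Consider the blocks $\Pi_\mu Xg\Pi_\nu$. A diagonal block is a scalar on a space of dimension at least $r$, so it is flat.

A nonzero off-diagonal block is a multiple of the map $X_\beta:V_\nu\to V_{\nu+\beta}$, and we may take $X_\beta$ normalized. The space $\bigoplus_{j\in\mathbb Z}V_{\nu+j\beta}$ is an $\mathfrak{sl}_2$-module whose weight spaces are exactly its nonzero summands. Its top weight space has dimension at least $r$, so its largest irreducible constituent occurs at least $r$ times. Each copy meets $V_\nu$. The right side of (8) increases with $N$, so these copies give the largest singular value of the block. Thus the block is flat.

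Adding over all blocks,

$$\|Xg\|_{op}^2\le\sum_{\mu,\nu}\|\Pi_\mu Xg\Pi_\nu\|_{op}^2\le\|Xg\|^2/r .$$

Now let $S=e^X$ and $B=(S-I)g$. Since $S-I=\int_0^1Xe^{tX}dt$, we have

$$B^TB=\int_0^1\!\!\int_0^1Z_{s+t}^TZ_{s+t}\,ds\,dt,\qquad Z_u=X\,e^{uX/2}g .$$

Each $Z_u$ is flat, because $e^{uX/2}g\in G$. The operator norm is convex and the trace is linear, so $\|B^TB\|_{op}\le\operatorname{tr}(B^TB)/r$. This gives:

**Theorem 3:** If $G$ is admissible, $g\in G$, and $S\in G$ is symmetric positive definite, then

$$\|(S-I)g\|_{op}^2\le\|(S-I)g\|^2/r(G).$$

### 3.3 An Extreme Weight

Among the weights with $\dim V_\mu=r$, let $\lambda$ have the largest length. Suppose that $(\lambda,\beta)\ge0$ and that $\lambda+\beta$ is a weight. For $0\ne X\in\mathfrak g_\beta$, (7) shows that $X^T$ maps $V_{\lambda+\beta}$ injectively into $V_\lambda$. Then $\lambda+\beta$ also has multiplicity $r$, and it is longer than $\lambda$. This is impossible. Hence

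$$\mathfrak g_\beta V_\lambda=0\qquad\text{whenever }(\lambda,\beta)\ge0. \tag{9}$$

Define the positive roots by a small generic perturbation $H_0$ of $\lambda$. By (9), the last factor of the Iwasawa decomposition fixes $V_\lambda$ pointwise. So every $g\in G$ restricts on $V_\lambda$ to a multiple of an isometry. The same holds on $V_\mu$ for every Weyl conjugate $\mu$ of $\lambda$.

We say that $G$ has *one weight orbit* if all its weights are Weyl conjugate. Examples are $SL_d(\mathbb R)$ and the groups in rows 1, 3 and 4 of Table 1.

## 4. Super Robustness on General Transformation Groups

Let $A,A_0\in G$, and suppose that $\Delta=A-A_0$ satisfies (4), and hence (5). We show that $A$ differs from $A_0$ essentially by a rotation, on either side. This will let us locate the rows of $\Delta$ from its columns.

### 4.1 The Distance Modulo Rotations

Put

$$p(A,A_0)=\min_{Q\in O(d)}\|AQ^T-A_0\| .$$

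Take the polar decomposition $A_0^TA=RQ$, with $R$ positive definite and $Q$ orthogonal, and set $S=A_0^{-T}RA_0^{-1}$. Then $S$ is a positive definite element of $G$, and

$$A=SA_0Q .$$

This $S$ is the optimal transport map between two centered Gaussian measures [13]. The matrix $B=AQ^T-A_0=(S-I)A_0$ is flat by Theorem 3, and $p(A,A_0)\le\|B\|$.

Let $\Phi=(S-I)(S+I)^{-1}$ and $W=\Phi(A+A_0)$. Since $\Phi$ is symmetric,

$$\operatorname{tr}(\Delta^TW)=\operatorname{tr}(A^T\Phi A)-\operatorname{tr}(A_0^T\Phi A_0)=\operatorname{tr}\big(A_0^T(S-I)^2A_0\big)=\|B\|^2 .$$

We also have

$$W=S(S+I)^{-1}BQ+(S+I)^{-1}B .$$

So $\|W\|\le2\|B\|$ and $\|W\|_{op}\le2\|B\|/\sqrt r$. With the splitting (5),

$$\|B\|^2\le\sqrt\kappa\,\|\Delta\|\,\|W\|_{op}+\|\Delta_2\|\,\|W\| .$$

Taking $\kappa=10^{-4}r$ gives

$$p(A,A_0)\le\eta+\|\Delta\|/50,\qquad\eta=2e^{2+10^4\ell/r}\varepsilon. \tag{10}$$

If $G$ has one weight orbit, we can take a smaller $\eta$. Write $S=\sum s_\mu E_\mu$, where $E_\mu=q\Pi_\mu q^T$ for some $q\in O_G$. Then $E_\mu\Delta=E_\mu A_0(s_\mu Q-I)$.

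By Section 3.3, $E_\mu A_0$ has rank $r$, and its nonzero singular values are equal. Every singular value of $s_\mu Q-I$ is at least $|s_\mu-1|$. So $E_\mu\Delta$ has $r$ singular values that are at least $\|E_\mu B\|/\sqrt r$. Thus there are orthogonal projections $R_\mu$ of rank $r$ with

$$\Delta^T\Delta=\sum_\mu\Delta^TE_\mu\Delta\succeq\Gamma:=\sum_\mu\frac{\|E_\mu B\|^2}{r}R_\mu .$$

Here $\operatorname{tr}\Gamma=\|B\|^2$ and $\|\Gamma\|_{op}\le\|B\|^2/r$. By concavity of the logarithm and (4) with $\kappa=r$,

$$r\ln(1+\|B\|^2/\varepsilon^2)\le\ln\det(I+r\Gamma/\varepsilon^2)\le2\ell+4r .$$

In this case, therefore, (10) holds with $\eta=e^{2+\ell/r}\varepsilon$.

Condition (4) depends only on singular values, and $G$ is stable under transposition. So the same bounds hold for $p(A^T,A_0^T)$.

### 4.2 The Columns Locate the Rows

For a matrix $Z$, write $|Z|=(Z^TZ)^{1/2}$. Araki and Yamagami [14] proved that $\big\||Z|-|Z'|\big\|\le\sqrt2\,\|Z-Z'\|$. It follows that

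$$\big\||A^T|-|A_0^T|\big\|\le\sqrt2\,p(A,A_0),\qquad\big\||A|-|A_0|\big\|\le\sqrt2\,p(A^T,A_0^T).$$

Take the polar decompositions $A=Q_1|A|=|A^T|Q_1$ and $A_0=Q_0|A_0|=|A_0^T|Q_0$. Expanding gives the identity

$$\Delta+Q_0\Delta^TQ_1=Q_0\big(|A|-|A_0|\big)+\big(|A^T|-|A_0^T|\big)Q_1 .$$

Let $U$ be any subspace, and put $U'=Q_0^TU$. Multiply the identity on the left by $\Pi_U^\perp$, and use $\Pi_U^\perp Q_0=Q_0\Pi_{U'}^\perp$. With (10), we obtain

$$\|\Delta\Pi_{U'}^\perp\|\le\|\Pi_U^\perp\Delta\|+3\eta+0.06\,\|\Delta\|. \tag{11}$$

The subspace $U'$ depends on $A_0$ and $U$, but not on $A$.

### 4.3 Counting the Supported Transformations

Let $K\ge16(2C_0+3\eta/\varepsilon)$. Let $\mathcal S$ be a finite nonempty set of supported maps with linear parts in $G$. Suppose that its diameter is at most $\rho$, where $\rho\ge K\varepsilon$.

Apply Theorem 2, and then (11). For at least $e^{-C\ell^2}|\mathcal S|$ members $T$, the map $T-T_0$ lies within

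$$2C_0\varepsilon+3\eta+0.06\rho\le\rho/8$$

of the linear space

$$\mathcal V=\{x\mapsto\Pi_U(Z\Pi_{U'}x+z):Z\in\mathbb R^{d\times d},\ z\in\mathbb R^d\}. \tag{12}$$

This space has dimension at most $J(J+1)$. Its ball of radius $\rho$ is covered by $17^{J(J+1)}$ balls of radius $\rho/8$. Hence $\mathcal S$ has a subset of diameter at most $\rho/2$ with at least $e^{-C\ell^2}|\mathcal S|$ members.

Now start from any finite nonempty set of supported maps that are pairwise more than $K\varepsilon$ apart. One application of Theorem 2 gives a subset of diameter at most $2e^{3\ell}\varepsilon$. After $O(\ell)$ halvings the diameter is below $K\varepsilon$, so exactly one map remains. Each step loses a factor of at most $e^{C\ell^2}$. We conclude:

**Theorem 4:** Let $G$ be admissible, with multiplicity $r$. If $K\ge C\alpha^{-C/r}$, then

$$L_G(\alpha,K)\le\exp\big(C\ln^3(16/\alpha)\big).$$

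If $G$ has one weight orbit, the same bound holds for $K\ge C\alpha^{-1/r}$.

The bound involves neither the dimension nor the norm or condition number of the transformation.

## 5. The Limit of Super Robustness

Suppose now that $G$ is also irreducible on $\mathbb R^d$. We construct a large shear whose output subspace is $V_\lambda$.

### 5.1 Degeneration to Rank $r$

For every root $\beta$ with $(\lambda,\beta)>0$, choose an orthogonal basis of normalized vectors in $\mathfrak g_\beta$. List all these vectors as $X_1,\dots,X_f$, with roots $\beta_1,\dots,\beta_f$. Put

$$n_j=2(\lambda,\beta_j)/(\beta_j,\beta_j),\qquad n=\max_jn_j .$$

The $n_j$ are positive integers.

By (9), irreducibility and the Poincaré–Birkhoff–Witt theorem, $\mathbb R^d$ is spanned by the spaces

$$(X_1^T)^{e_1}\cdots(X_f^T)^{e_f}V_\lambda. \tag{13}$$

Every weight $\mu\ne\lambda$ is thus $\lambda$ minus a nonempty sum of roots $\beta_j$. So $(\lambda,\mu)<(\lambda,\lambda)$, and

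$$e^{-t(\lambda,\lambda)}\exp(t\lambda)\to\Pi_\lambda\qquad(t\to\infty). \tag{14}$$

The *proximal dimension* of $G$ is the least rank of a nonzero limit of scalar multiples of its elements [15]. It is at least $r$, since the top singular value of every element has multiplicity at least $r$. By (14), it equals $r$.

If $f=0$, then $d=r$ and Theorem 5 below is trivial. So assume $f\ge1$.

Every vertex of the convex hull of the weights is a Weyl conjugate of $\lambda$. Indeed, a vertex is the unique maximizer of $(\cdot,H)$ for some $H$ in an open chamber. A Weyl element moves $H$ into the chamber of $H_0$, and there the maximizer is $\lambda$ by (13).

It follows that all eigenvalues of $[X_j,X_j^T]$ are at most $n$, so $(X_j^T)^{n+1}=0$. Now (13) gives

$$d\le r(n+1)^f. \tag{15}$$

### 5.2 Many Separated Rotations

We look for elements $q\in O_G$ such that the matrices $q\Pi_\lambda$ are pairwise at least $\sqrt r/92$ apart. Put $Y_j=(X_j^T-X_j)/\sqrt{n_j}$, and let $v\in V_\lambda$ be a unit vector.

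**There are at least $\sqrt n$ such elements.** Choose $j$ with $n_j=n$. The vector $v$ generates the $n$-th symmetric power of the standard $\mathfrak{sl}_2$-module. Therefore

$$\langle e^{tY_j}v,v\rangle=\cos^n(t/\sqrt n)\le e^{-1/2}\qquad(1\le t\le\sqrt n).$$

So the elements $e^{tY_j}$, for integers $0\le t<\sqrt n$, have the required separation.

**There are at least $\frac12e^{f/8}$ such elements.** The vectors $Y_jv=X_j^Tv/\sqrt{n_j}$ are orthonormal. For different roots they lie in different weight spaces, and within one root space the claim follows by polarizing (7).

Next we bound $Y_iw$ for $w=Y_jv$. The Cartan integers of a restricted root system have absolute value at most 4, so $(\operatorname{ad}X_i)^5=0$. Since $X_iv=0$, this gives $X_i^5w=0$. For the $i$-th copy of $\mathfrak{sl}_2$, the vector $w$ has weight $m\le n_i+4$, and its components lie in modules with $N\le m+8$. By (8) and (7),

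$$|X_iw|^2\le4n_i+36,\qquad|X_i^Tw|^2\le5n_i+40 .$$

These two vectors are orthogonal, so $|Y_iY_jv|^2\le85$.

For independent uniform signs $\sigma_j$, put $Y_\sigma=f^{-1/2}\sum\sigma_jY_j$. Then

$$E|Y_\sigma^2v|^2=f^{-2}\Big(\Big|\sum_jY_j^2v\Big|^2+\sum_{i<j}|(Y_iY_j+Y_jY_i)v|^2\Big)\le255 .$$

Sum over an orthonormal basis of $V_\lambda$. By Markov's inequality, at least half of the sign vectors satisfy $\|Y_\sigma^2\Pi_\lambda\|\le23\sqrt r$.

A Hamming ball of radius $f/4$ contains at most a fraction $e^{-f/8}$ of all sign vectors. So a greedy choice gives at least $\frac12e^{f/8}$ of these good sign vectors, at pairwise Hamming distance at least $f/4$. Any two of them satisfy $\|(Y_\sigma-Y_{\sigma'})\Pi_\lambda\|\ge\sqrt r$. Since $Y_\sigma$ is skew-symmetric, Taylor's formula with $t=1/46$ gives

$$\|(e^{tY_\sigma}-e^{tY_{\sigma'}})\Pi_\lambda\|\ge(t-23t^2)\sqrt r=\sqrt r/92 .$$

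Let $q_1,\dots,q_L$ be the larger of the two families. Then $f\le8\ln(2L)$ and $n+1\le(2L)^2$. By (15),

$$\ln(d/r)\le16\ln^2(2L). \tag{16}$$

### 5.3 The Shear

Consider the elements $A_i=\exp(t\lambda)\,q_i^T$ of $G$. By (14), the matrices $e^{-t(\lambda,\lambda)}A_i$ tend to $\Pi_\lambda q_i^T$. These limits have range $V_\lambda$ and norm $\sqrt r$, and they are pairwise at least $\sqrt r/92$ apart.

Given $K\ge1$, take

$$T_0=0,\qquad U=V_\lambda,\qquad\varepsilon=e^{t(\lambda,\lambda)}\sqrt r/(1000K).$$

For large $t$, the $A_i$ form an $(r,2000K,10K)$-shear. Theorem 1 and (16) now give:

**Theorem 5:** Let $G\subset GL_d(\mathbb R)$ be admissible and irreducible, with multiplicity $r$. If $1\le K\le\alpha^{-1/r}/6000$, then

$$L_G(\alpha,K)\ge\tfrac12\exp\Big(\tfrac14\sqrt{\ln(d/r)}\Big).$$

This holds even when the translation is known to be zero.

For irreducible groups with one weight orbit, the thresholds on $K$ in Theorems 4 and 5 agree up to an absolute factor. Row 4 of Table 1 supplies such groups, of arbitrarily large dimension, for every $r$.

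## 6. Classification of Super Robust Groups

Consider a class of groups, each of which is a block diagonal product $G_1\times\cdots\times G_m$ of irreducible admissible groups. Positive non-uniform scaling is the case of one-dimensional factors.

Suppose first that, for some $r_0$, the factors with multiplicity at most $r_0$ have unbounded dimension. A shear in a factor becomes a shear in the product when we extend it by the identity on the other blocks. For any $K\ge1$, Section 5.3 and Theorem 1 give unbounded list sizes at $\alpha=(6000K)^{-r_0}$. So the class is not super robust.

Suppose instead that these dimensions are bounded for every $r_0$. Fix $\alpha$, and write a group of the class as $G'\times G''$, where $G'$ collects the factors with multiplicity greater than $\ell$. Then $r(G')>\ell$. So Theorem 4 bounds $L_{G'}(\alpha,K_1)$ for an absolute constant $K_1$, which we take to be at least $7C_0$.

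The blocks of $G''$ have size at most some $h$ that depends only on $\alpha$ and the class. Apply Theorem 2 to a set of supported maps for $G''$ that are pairwise more than $K_1\varepsilon$ apart. Let $E_i$ be the block projections. Since $\sum\|\Pi_UE_i\|^2\le J$, at most $4J$ blocks have $\|\Pi_UE_i\|>1/2$. Let $U'$ be their sum.

For every other block, $\Delta E_i=E_i\Delta E_i$ implies $\|\Delta E_i\|\le2\|\Pi_U^\perp\Delta E_i\|$. Hence $\|\Delta\Pi_{U'}^\perp\|\le2C_0\varepsilon$.

So the selected maps $T-T_0$ lie within $3C_0\varepsilon$ of the space (12), which now has dimension at most $J(4Jh+1)$. Their projections on this space are $C_0\varepsilon$-separated and have norm at most $e^{3\ell}\varepsilon$. Thus $L_{G''}(\alpha,K_1)$ is bounded in terms of $\alpha$ and $h$.

Finally, the two parts of a supported map are supported by the two marginal experiments. Choose a maximal $K_1\varepsilon$-separated set of supported maps for each part. Two maps that have the same nearest points in both sets are within $3K_1\varepsilon$ of each other. Therefore

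$$L_{G'\times G''}(\alpha,3K_1)\le L_{G'}(\alpha,K_1)\,L_{G''}(\alpha,K_1).$$

Together, the two cases prove:

**Theorem 6:** A class of block diagonal products of irreducible admissible groups is super robust if and only if, for every $r_0$, its factors with proximal dimension at most $r_0$ act on spaces of bounded dimension. When this holds, $K$ can be taken to be an absolute constant.

Translations, rotations and positive scalings, the groups singled out in [1], each form a super robust class as the dimension varies. The special linear and symplectic groups do not. The answer depends on the action as well as on the abstract group: the Lorentz groups are not super robust on vectors, but they are super robust on 2-forms.

## 7. Conclusions

For Gaussian inputs and arbitrary noise observations, we have shown the following. (1) In any family of affine maps, long lists arise from approximate shears and only from them. (2) Every admissible group allows error $C\alpha^{-C/r}\varepsilon$ with a list whose length depends only on $\alpha$. (3) For irreducible admissible groups with fixed $r$ and growing dimension, no error between $\varepsilon$ and $c\alpha^{-1/r}\varepsilon$ is possible with such a list. (4) Among classes of products of irreducible admissible groups, the proximal dimensions and sizes of the factors decide which are super robust.

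This answers Gao's question for irreducible admissible groups in our model. If the noise may be amplified by a sufficiently large factor $K$, the critical share of good observations in high dimension is $K^{-\Theta(r)}$.

Three questions remain open. We do not know whether the exponent $C/r$ in Theorem 4 can be replaced by $1/r$ for every admissible group. Our estimator searches over all supported transformations, and we give no efficient implementation of it. The proof of Theorem 2 uses Gaussian small-ball estimates, so other input distributions need a separate study.

## References

[1] Q. Gao, The Preliminary Results on Super Robustness, arXiv, August 2012.

[2] M. Charikar, J. Steinhardt, G. Valiant, Learning from untrusted data, STOC 2017.

[3] G. D. Mostow, Self-adjoint groups, Annals of Mathematics 62 (1955).

[4] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, A. Stewart, Statistical query lower bounds for list-decodable linear regression, arXiv:2106.09689.

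[5] S. Karmalkar, A. R. Klivans, P. K. Kothari, List-decodable linear regression, arXiv:1905.05679.

[6] P. Raghavendra, M. Yau, List decodable learning via sum of squares, arXiv:1905.04660.

[7] L. Carlone, Estimation contracts for outlier-robust geometric perception, arXiv:2208.10521.

[8] A. Bakshi, P. K. Kothari, List-decodable subspace recovery: dimension independent error in polynomial time, arXiv:2002.05139.

[9] I. Diakonikolas, D. M. Kane, J. C. H. Lee, A. Pensia, T. Pittas, A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm, arXiv:2305.00966.

[10] T. Amir, S. Kovalsky, N. Dym, Symmetrized robust Procrustes: constant-factor approximation and exact recovery, arXiv:2207.08592.

[11] R. Wu, Y. Khoo, W. Wang, Inlier recovery for robust registration via Gram-matrix overlap, arXiv:2605.14444.

[12] A. W. Knapp, Lie Groups Beyond an Introduction, second edition, Birkhäuser, 2002.

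[13] I. Olkin, F. Pukelsheim, The distance between two random vectors with given dispersion matrices, Linear Algebra and its Applications 48 (1982).

[14] H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm, Communications in Mathematical Physics 81 (1981).

[15] Y. Benoist, J.-F. Quint, Random Walks on Reductive Groups, Springer, 2016.
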